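# A Volume Bound in Place of the Error Bound: A Randomized Projection-Type Method for Monotone Complementarity Problems with Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fast rates for projection-type methods are usually derived from an error bound. Its constant can be arbitrarily large, and it can have a heavy tail even when the data are random. We give a randomized variable-metric projection method for monotone $L$-Lipschitz variational inequalities on a compact convex set. Its cost is governed by the logarithm of a weighted volume of the approximate solutions.

Suppose that the set has diameter $D$ and Gaussian width $w$, and that the constant term carries Gaussian noise of standard deviation $\sigma$. With probability at least $1-\delta$, the method reaches residual $\varepsilon$ after $O((1+Lw/\sigma)\Theta^7)$ projections and function evaluations, where $\Theta$ is logarithmic in $1/\delta$ and in $(LD+\sigma)/\varepsilon$. The dimension enters only through $w$. If an adversary changes $m$ entries of the constant term by a bounded amount after seeing the noise, $\Theta$ grows only by $m$ times a logarithmic factor. The results apply to square monotone generalized linear complementarity problems (GLCP) over a polyhedral cone, given a bound on the size of a solution.

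**AMS Subject Classification:** 90C33, 65K15, 68Q25

**Key Words:** GLCP, projection-type method, error bound, space dilation, Wills functional, smoothed analysis

## 1. Introduction

Let $\mathcal K\neq\{0\}$ be a polyhedral cone in $R^n$ with dual cone $\mathcal K^0$, and let $F(x)=Mx+p$ and $G(x)=Nx+q$. The GLCP asks for a vector $x^*$ with

$$F(x^*)\in\mathcal K,\qquad G(x^*)\in\mathcal K^0,\qquad F(x^*)^\top G(x^*)=0; \tag{1.1}$$

see [2, 7]. We treat the monotone square case, in which $M$ is nonsingular and $NM^{-1}$ is positive semi-definite, though not necessarily symmetric.

Sun, Zhou and Ren [18] proposed a projection-type method for (1.1) and derived its Q-linear rate from a global error bound. Their inequality (2.2) requires positive definiteness. Under semi-definiteness alone, a local error bound and a linear rate remain available [19], but the constants deteriorate without limit near degenerate data. This leaves the question of how many projections are needed to solve a merely monotone problem accurately.

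Two kinds of answers are known. Cutting-plane methods need no error bound, but their number of steps grows with the dimension [12, 16]. Probabilistic analysis, in the spirit of [17], shows that the error-bound constant is usually moderate. For matrix games with Gaussian noise in the payoffs, Anagnostides and Sandholm [1] obtain a polynomial iteration bound with inverse-polynomial failure probability. For random linear programs, Xiong [22] obtains bounds that contain the factor $1/\delta$, where $\delta$ is the failure probability. Such a factor is inherent in the error-bound constant, and changing a single entry of the data can destroy all control of that constant (Example 5.1).

We replace the error bound by a *volume bound*. We introduce an index $\Psi$, the logarithm of a weighted volume of the approximate solutions, and prove two things about it.

1. For every monotone Lipschitz variational inequality on a compact convex set, and a fixed proximal stepsize, a randomized projection-type method has cost polynomial in $\Psi$ and $\log(1/\varepsilon)$. There is no other dependence on the dimension (Theorem 4.3).
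2. Under Gaussian noise in the constant term, $\Psi$ has an exponential tail (Theorem 3.2).

For a set of diameter $D$ and Gaussian width $w$, Lipschitz constant $L$ and noise level $\sigma$, these results give residual $\varepsilon$ with probability at least $1-\delta$ after

$$O\left(\Big(1+\frac{Lw}{\sigma}\Big)\Big[\log\frac e\delta+\log\Big(e+\frac{LD+\sigma}{\varepsilon}\Big)\Big]^7\right) \tag{1.2}$$

projections and evaluations. Thus the dependence on $1/\delta$ is polylogarithmic. The operator itself is not perturbed and may be nonlinear. Theorem 4.4 also allows an adversary to alter a few entries of the constant term by a bounded amount after seeing the noise. To our knowledge, neither guarantee was previously known with the dimension replaced by $w$, even for affine problems.

The method combines the variable-metric proximal step [5] with space dilation in the sense of Shor [15]. It adapts a Gaussian search distribution, as do evolution strategies [10] and simulated annealing [11]. A cutting-plane method that discovers its working subspace, for convex minimization, appears in [9], and random linear tilts are used for a different purpose in [3]. The main new ingredient is Lemma 3.4, which uses $\Psi$ to limit the growth of the metric.

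Our guarantees concern the residual, not the distance to a solution, and they assume real arithmetic. The power of $\log(1/\varepsilon)$ in (1.2) is higher than in [1, 22]. We have not optimized it or the constants.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_X$ for the projection onto $X$, and $N_X$ for the normal cone. The density of the Gaussian law with mean $0$ and covariance $s^2I$ is $\varphi_s$. The Gaussian width is $w(X)=\mathbb E\max_{x\in X}\langle g,x\rangle$, where $g$ is standard Gaussian. All constants in $O(\cdot)$ are absolute.

## 2. Preliminary

We work with a variational inequality and then recover (1.1) from it.

**Assumption 2.1.** The set $X\subset R^n$ is compact and convex, with diameter $D>0$ and Gaussian width $w$. The map $f:X\to R^n$ is monotone and $L$-Lipschitz.

Put $T=f+N_X$. This operator is maximal monotone and has a zero [7, 14]. We call $y\in X$ an *$\varepsilon$-solution* if $T(y)$ contains a vector of norm at most $\varepsilon$. The *cost* of a computation is its number of evaluations of $f$ and $P_X$. Comparing $X$ with a segment and a ball gives

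$$D/\sqrt{2\pi}\le w\le\sqrt n\,D. \tag{2.1}$$

For the GLCP, choose $R>0$ and set

$$X=\{y\in\mathcal K:\|y\|\le R\},\qquad f(y)=NM^{-1}(y-p)+q. \tag{2.2}$$

Here $P_X$ is $P_{\mathcal K}$ followed by radial projection onto the ball, and $w=R\,\mathbb E\|P_{\mathcal K}g\|$.

**Theorem 2.1.** *Suppose that (1.1) is monotone and square and has a solution $x^*$ with $\|F(x^*)\|\le R/2$. If $y$ is an $\varepsilon$-solution for (2.2), then $M^{-1}(y-p)$ solves (1.1) exactly with $q$ replaced by some $q'$ satisfying $\|q'-q\|\le4\varepsilon$.*

*Proof.* Take $v\in T(y)$ with $\|v\|\le\varepsilon$. Then $v-\mu y\in f(y)+N_{\mathcal K}(y)$ for some $\mu\ge0$, and $\mu=0$ unless $\|y\|=R$. In the latter case, monotonicity with $y^*=F(x^*)$ gives
$$\mu R^2/2\le\mu\langle y,y-y^*\rangle\le\langle v,y-y^*\rangle\le 3R\varepsilon/2 .$$
Hence $\|\mu y\|\le3\varepsilon$, and we may take $q'=q-v+\mu y$. □

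We shall use the following known facts.

**Lemma 2.2.**

*(i) (Minty; see [14].) If $\tilde T$ is maximal monotone, then $d=(I+\tilde T)^{-1}$ is defined everywhere and $\|d(h)-d(h')\|^2\le\langle d(h)-d(h'),h-h'\rangle$. Its Jacobian $B$ exists almost everywhere and satisfies $\|2B-I\|\le1$.*

*(ii) (Gaussian integration by parts and Poincaré inequality; see [4].) If $d:R^n\to R^n$ is Lipschitz with Jacobian $B$, and $h$ is standard Gaussian, then $\mathbb E\langle h,d(h)\rangle=\mathbb E\operatorname{tr}B(h)$. Also $\operatorname{Var}\langle a,d(h)\rangle\le\mathbb E\|B(h)^\top a\|^2$ for every vector $a$.*

*(iii) (Klein; see [6].) If $\phi$ is concave and $C^1$ on an interval containing the spectra of the symmetric matrices $Q$ and $Q'$, then $\operatorname{tr}\phi(Q')\le\operatorname{tr}\phi(Q)+\operatorname{tr}[\phi'(Q)(Q'-Q)]$.*

*(iv) ([13, 21].) For a compact convex set $A$, the Wills functional*
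$$W(A)=(2\pi)^{-n/2}\int_{R^n} e^{-\operatorname{dist}(\xi,A)^2/2}\,d\xi$$
*satisfies $\log W(A)\le w(A)$.*

*(v) (See [7, 19].) For a $1$-strongly monotone, $L_1$-Lipschitz variational inequality on $X$, each extragradient step of size $1/(4L_1)$ multiplies the squared distance to the solution by at most $1-1/(4L_1)$.*

*(vi) (Vaidya [20].) Let an unknown ball of radius $\eta_0$ lie in a known ball of radius $D_0$ in $R^r$. Suppose that each query point is either accepted or separated from the unknown ball by a returned hyperplane. Then an accepted point can be found with $O(r\log(2rD_0/\eta_0))$ queries and polynomial arithmetic work.*

## 3. The Volume Bound

Fix $\gamma>0$, and let $\Gamma(\xi)=\xi-(I+\gamma T)^{-1}(\xi)$ be the proximal residual. For $s>0$ define

$$\Psi(s)=\log\int_{R^n}\varphi_s(\Gamma(\xi))\,d\xi. \tag{3.1}$$

If $y^*$ is a zero of $T$, then $\operatorname{dist}(\xi,X)\le\|\Gamma(\xi)\|\le\|\xi-y^*\|$. Therefore

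$$0\le\Psi(s)\le\log W(X/s). \tag{3.2}$$

For comparison, an unconstrained monotone linear equation with nonsingular matrix $H$ has $\Psi=\log\det(I+(\gamma H)^{-1})$. Its error-bound constant is $\|H^{-1}\|$. A few very small singular values make this constant huge, but they affect $\Psi$ only logarithmically.

**Lemma 3.1.** *Let $f=f_0+\sigma g$, where $f_0$ satisfies Assumption 2.1, $\sigma>0$, and $g$ is standard Gaussian. Then $\mathbb E\,e^{\Psi(s)}\le W(X/(\gamma\sigma))$ for every $s>0$.*

*Proof.* Let $\Gamma_0$ be the proximal residual for $f_0$. The residual for $f_0+b$ is $\Gamma_0(\xi-\gamma b)+\gamma b$. For this map, therefore,

$$e^{\Psi(s)}=\int\varphi_s(\Gamma_0(\xi)+\gamma b)\,d\xi. \tag{3.3}$$

Take $b=\sigma g$ and put $\bar s=(s^2+\gamma^2\sigma^2)^{1/2}$. By Tonelli's theorem the mean of (3.3) is $\int\varphi_{\bar s}(\Gamma_0(\xi))\,d\xi$, which is at most $W(X/\bar s)$ by (3.2).

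The functional $W$ is translation invariant and increases with the set. After translating so that $0\in X$, we have $X/\bar s\subset X/(\gamma\sigma)$, and the result follows. □

**Theorem 3.2.** *Let $f=f_0+\sigma g+c$, with $f_0,\sigma,g$ as in Lemma 3.1. Fix an integer $0\le m\le n$, numbers $\beta>0$ and $\delta\in(0,1)$, and scales $s_0,\dots,s_{\nu-1}\ge s_*>0$. With probability at least $1-\delta$, simultaneously for all $c$ with at most $m$ nonzero entries and $\|c\|\le\beta$,*

$$\frac1\nu\sum_{i<\nu}\Psi(s_i)\le\log W\Big(\frac X{\gamma\sigma}\Big)+m\log\Big(n\Big(1+\frac{\gamma\beta}{s_*}\Big)\Big)+\frac12+\log\frac1\delta .$$

*Proof.* Let $U$ be an $m$-dimensional coordinate subspace containing $c$, and let $\zeta_U$ be a standard Gaussian vector in $U$. For $x\in U$, the Cauchy–Schwarz inequality gives
$$\frac{\|x\|^2}{s^2+\gamma^2\beta^2}\le\frac{\|x+\gamma c\|^2}{s^2}+\frac{\|c\|^2}{\beta^2}.$$
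Factoring the densities over $U$ and $U^\perp$, we obtain for every $x\in R^n$
$$\varphi_s(x+\gamma c)\le e^{1/2}(1+\gamma\beta/s)^m\,\mathbb E\,\varphi_s(x+\gamma\beta\zeta_U).$$

Insert this in (3.3) and sum over all such $U$, of which there are at most $n^m$. This bounds $e^{\Psi(s_i)}$ by a function $H_i(g)$ that does not depend on $c$. Lemma 3.1, applied to $f_0+\beta\zeta_U$, gives
$$\mathbb EH_i\le e^{1/2}n^m(1+\gamma\beta/s_*)^m\,W(X/(\gamma\sigma)).$$
Finally, $\exp(\nu^{-1}\sum\Psi(s_i))\le\nu^{-1}\sum H_i$ by convexity. Markov's inequality completes the proof. □

We next show that $\Psi$, although defined in the Euclidean metric, controls proximal steps in every dilated metric. The probability weights in the following proof are those of a nonsymmetric determinantal process; compare [8].

**Lemma 3.3.** *If $\|2B-I\|\le1$ and $a_j,b_j>0$, then*
$$\log\det\big(\operatorname{diag}(a)B+\operatorname{diag}(b)(I-B)\big)\ge\sum_j\big(B_{jj}\log a_j+(1-B_{jj})\log b_j\big).$$

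*Proof.* By multilinearity in the rows, the determinant equals
$$\sum_{S\subset\{1,\dots,n\}}\pi_S\prod_{j\in S}a_j\prod_{j\notin S}b_j,\qquad \pi_S=\det\tfrac12\big(I+E_S(2B-I)\big).$$
Here $E_S$ is diagonal, with entries $1$ on $S$ and $-1$ elsewhere. The matrix $I+tE_S(2B-I)$ is nonsingular for $0\le t<1$, so $\pi_S\ge0$.

Setting all $a_j=b_j=1$ shows that $\sum_S\pi_S=1$. Varying only $a_j$ then shows that $\sum_{S\ni j}\pi_S=B_{jj}$. The assertion follows from concavity of the logarithm. □

Let $z\in R^n$, let $s,\rho>0$, and let $Q\succeq I$ be symmetric. Put $\ell=\log Q\succeq0$ and define

$$y(h)=(I+\rho\gamma QT)^{-1}(z+\rho sQ^{1/2}h),\qquad d(h)=\frac{Q^{-1/2}(y(h)-z)}{\rho s}. \tag{3.4}$$

Then $d=(I+\tilde T)^{-1}$, where $\tilde T(d)=(\gamma/s)Q^{1/2}T(z+\rho sQ^{1/2}d)$ is maximal monotone. Moreover,

$$v(h):=sQ^{-1/2}(h-d(h))\in\gamma T(y(h)). \tag{3.5}$$

For independent standard Gaussian vectors $h,h'$, write $d=d(h)$, $d'=d(h')$ and

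$$b=\frac{d-d'}{\sqrt2},\qquad Y=\langle h,d\rangle-\frac12\|d\|^2,\qquad t=\mathbb E\langle h,d\rangle .$$

**Lemma 3.4.** *Under Assumption 2.1, with $Y_+=\max\{Y,0\}$,*

$$\mathbb E\|b\|^2\le t,\qquad\mathbb EY\le t,\qquad\mathbb EY_+\le1+\tfrac32t, \tag{3.6}$$

*and*

$$\mathbb E\,b^\top(I+\ell)b-\tfrac12\operatorname{tr}\ell\le\Psi(s)+(1-\log\rho)\,t-\mathbb EY. \tag{3.7}$$

*Proof.* Let $B(h)$ be the Jacobian of $d$, and let $A=\mathbb EB$. Then $t=\operatorname{tr}A$. The bound $\|2B^\top-I\|\le1$ means that $\|B^\top a\|^2\le a^\top Ba$ for all $a$. By Lemma 2.2(ii),
$$\mathbb E\,bb^\top=\operatorname{Cov}(d)\preceq(A+A^\top)/2.$$
This proves the first part of (3.6), and also

$$\mathbb E\,b^\top(I+\ell)b\le t+\operatorname{tr}(A\ell). \tag{3.8}$$

The second part of (3.6) is immediate. For the third, put $d_0=d(0)$ and $\Delta=d-d_0$. We have $\|\Delta\|^2\le\langle h,\Delta\rangle$ and $\|d\|^2\ge\|d_0\|^2/2-\|\Delta\|^2$. Hence
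$$Y\le\tfrac32\langle h,\Delta\rangle+\langle h,d_0\rangle-\tfrac14\|d_0\|^2\le\tfrac32\langle h,\Delta\rangle+\langle h,d_0/\|d_0\|\rangle^2,$$
where the last term is omitted if $d_0=0$. The right side is nonnegative and has mean at most $1+3t/2$.

To prove (3.7), consider the Lipschitz map $\xi(h)=y(h)+v(h)$. By (3.5), $\Gamma(\xi(h))=v(h)$. Thus $\xi(h)$ determines $v(h)$ and $y(h)$, and therefore $h$, so the map is injective. Its Jacobian is $s(\rho Q^{1/2}B+Q^{-1/2}(I-B))$. Since $Q\succeq I$,
$$\|v(h)\|^2/s^2\le\|h-d\|^2=\|h\|^2-2Y.$$
Changing variables in (3.1) now gives
$$e^{\Psi(s)}\ge\mathbb E\Big[e^Y\det\big(\rho Q^{1/2}B+Q^{-1/2}(I-B)\big)\Big].$$
Apply Jensen's inequality, and then Lemma 3.3 in an orthonormal eigenbasis of $Q$. We obtain
$$\Psi(s)\ge\mathbb EY+t\log\rho+\operatorname{tr}(A\ell)-\tfrac12\operatorname{tr}\ell .$$
Together with (3.8), this is (3.7). □

## 4. Algorithm and Convergence

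We measure the size of a metric $Q\succeq I$ by
$$\Phi(Q)=\operatorname{tr}\big(\tfrac12(\log Q)^2+\log Q\big).$$

**Algorithm 4.1.**

*Initial Step.* Choose $\gamma,\varepsilon>0$ and an integer $k\ge1$. Put $\rho=100$, $L'=L+1/\gamma$ and
$$\lambda=\big\lceil2\log\big(4000k(2+L'D/\varepsilon)\big)\big\rceil,\qquad\theta=\frac1{4000k\lambda},\qquad\nu=\frac{20\lambda}\theta,\qquad s_i=De^{-i\theta/20}.$$
Take any $z_0\in X$ and $Q_0=I$. Below, $y_i(\cdot)$ denotes the map (3.4) for $(z_i,s_i,Q_i)$, and $r_i=\operatorname{rank}(Q_i-I)$.

*Iterative Step.* For $i=0,\dots,\nu-1$, draw new independent standard Gaussian vectors $h,h'$. Compute $\hat y,\hat y'\in X$ within distance $s_i\theta^3$ of $y_i(h)$ and $y_i(h')$, respectively. Set
$$z_{i+1}=\frac{\hat y+\hat y'}2,\qquad Q'=Q_i+\theta\,\frac{(\hat y-\hat y')(\hat y-\hat y')^\top}{2\rho^2s_i^2}.$$
Obtain $Q_{i+1}$ from $e^{-\theta/2}Q'$ by raising every eigenvalue below $1$ to $1$. Stop and report failure if

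$$\frac{\Phi(Q_{i+1})}\theta+\frac14\sum_{j\le i+1}r_j>\frac1{16\theta^2}. \tag{4.1}$$

*Final Step.* Compute $\hat y\in X$ within distance $s_\nu\theta^3$ of $y_\nu(0)$, and set
$$y^+=P_X(\hat y-f(\hat y)/L'),\qquad v^+=L'(\hat y-y^+)-f(\hat y)+f(y^+).$$
Return $y^+$ if $\|v^+\|\le\varepsilon$. Otherwise report failure.

**Remark 4.1.** Since $v^+\in T(y^+)$, every returned point is a certified $\varepsilon$-solution.

**Remark 4.2.** Two noisy proximal steps differ mainly in the directions in which the solution is poorly determined. The metric is dilated along their difference and slowly contracted in every direction. It is stored as the identity plus a matrix of rank $r_i\le i$.

We first show that the proximal steps can be carried out with Euclidean projections, at a cost only polylogarithmic in $\|Q\|$.

**Lemma 4.1.** *Let $Q\succeq I$, $r=\operatorname{rank}(Q-I)$, $x\in R^n$ and $0<\eta\le D$. Under Assumption 2.1, a point of $X$ within distance $\eta$ of $y=(I+\rho\gamma QT)^{-1}x$ can be computed at cost*
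$$O\big((1+\gamma L)(r+1)\log^2(2(r+1)\|Q\|D/\eta)\big).$$

*Proof.* Let $J=(I+\rho\gamma T)^{-1}$. By Lemma 2.2(v), any value of $J$ can be approximated within $\eta'\le D$ by a point of $X$ at cost $O((1+\gamma L)\log(2D/\eta'))$. This settles the case $r=0$.

For $r\ge1$, put $\kappa=\|Q\|$ and $C=(Q-I)^{1/2}$. On the $r$-dimensional range of $C$, define
$$\chi(\zeta)=\zeta-C(I-J)(x-C\zeta).$$
This map is $1$-strongly monotone and $\kappa$-Lipschitz. Let $\zeta^*$ be its zero and put $\xi=x-C\zeta^*$. Then $x=J\xi+Q(\xi-J\xi)$, so $J\xi=y$ and $\zeta^*=CQ^{-1}(x-y)$. Since $\|CQ^{-1}\|\le1$, the point $\zeta^*$ lies within distance $D$ of the known point $CQ^{-1}(x-z_0)$.

Put $\eta_2=\eta/(4\sqrt\kappa)$ and $\eta_1=\eta_2/(4\kappa)$. At a query $\zeta$, approximate $J(x-C\zeta)$ within $\eta_1/\sqrt\kappa$. This gives a vector $\hat\chi$ within $\eta_1$ of $\chi(\zeta)$.

Accept the query if $\|\hat\chi\|\le\eta_2$. In that case $\|\zeta-\zeta^*\|\le2\eta_2$, and the computed value of $J$ is within $\eta$ of $y$.

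Otherwise $\omega:=\|\zeta-\zeta^*\|\ge\eta_2/(2\kappa)=2\eta_1$. Consequently
$$\langle\hat\chi,\zeta-\zeta^*\rangle\ge\omega^2/2,\qquad\|\hat\chi\|\le2\kappa\omega.$$
So $\hat\chi$ separates $\zeta$ from the ball of radius $\eta_1/(4\kappa)$ about $\zeta^*$. Lemma 2.2(vi) completes the proof. □

Fix a zero $y^*$ of $T$. We analyze the method through the potential
$$V_i=\|u_i\|^2+\frac{\Phi(Q_i)}\theta+\frac14\sum_{j\le i}r_j,\qquad u_i=\frac{Q_i^{-1/2}(y^*-z_i)}{\rho s_i}.$$

**Lemma 4.2.** *Under Assumption 2.1, if $V_i\le1/(16\theta^2)$, then, conditionally on the preceding iterations,*
$$\mathbb EV_{i+1}\le V_i+\Psi(s_i)+3.$$

*Proof.* Write $u=u_i$, $a=\|u\|$ and $Q=Q_i$, and use the notation of Lemma 3.4. The hypothesis gives $\theta a\le1/4$ and $1+\|\ell\|\le1/\theta$.

Put $\bar u=u-(d+d')/2$. Let $\hat u$ and $\hat b$ be the versions of $\bar u$ and $b$ formed from the computed points. Then
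$$\|\hat u-\bar u\|\le\theta^3,\qquad\|\hat b-b\|\le\sqrt2\,\theta^3,\qquad Q'=Q^{1/2}(I+\theta\hat b\hat b^\top)Q^{1/2}.$$

*The metric terms.* The function $\phi(x)=\frac12\log^2x+\log x$ is concave on $[1,\infty)$, and $x\phi'(x)=1+\log x$. Lemma 2.2(iii) gives
$$\Phi(Q')\le\Phi(Q)+\theta\,\hat b^\top(I+\ell)\hat b.$$

In passing to $Q_{i+1}$, each eigenvalue $x$ of $\log Q'$ becomes $(x-\theta/2)_+$. This lowers $x^2/2+x$ by at least $\theta x/2$ in all cases, and by at least $\theta x/2+\theta/4$ when $x>\theta/2$. Exactly $r_{i+1}$ eigenvalues are of the latter kind, and $\operatorname{tr}\log Q'\ge\operatorname{tr}\ell$. Therefore
$$\frac{\Phi(Q_{i+1})-\Phi(Q)}\theta+\frac{r_{i+1}}4\le\hat b^\top(I+\ell)\hat b-\frac12\operatorname{tr}\ell .$$
Replacing $\hat b$ by $b$ changes the right side by at most $2\theta^2(1+\|b\|^2)$. By Lemma 3.4,

$$\mathbb E\Big[\frac{\Phi(Q_{i+1})-\Phi(Q)}\theta+\frac{r_{i+1}}4\Big]\le\Psi(s_i)+(1-\log\rho)t-\mathbb EY+\theta(1+t). \tag{4.2}$$

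*The distance term.* Define $Z=Z(h)$ by
$$\|u-d\|^2=a^2-2\langle u,h\rangle+2Z,$$
and let $Z'=Z(h')$. Expanding gives $Y-Z=\langle h-d,d-u\rangle$. This is nonnegative, because $h-d\in\tilde T(d)$ and $0\in\tilde T(u)$. By (3.6),

$$\mathbb EZ\le\mathbb EY\le t,\qquad\mathbb E|Z|\le2\mathbb EY_+-\mathbb EZ\le2+3t-\mathbb EZ. \tag{4.3}$$

Convexity gives $\mathbb E\|\bar u\|^2\le a^2+2\mathbb EZ$. We also have the identity
$$\langle\bar u,b\rangle=\frac{\|u-d'\|^2-\|u-d\|^2}{2\sqrt2}=\frac{\langle u,h-h'\rangle+Z'-Z}{\sqrt2}.$$
With $\alpha=\sqrt{2/\pi}$, it follows that $\mathbb E|\langle\bar u,b\rangle|\ge\alpha a-\sqrt2\,\mathbb E|Z|$. By the Cauchy–Schwarz inequality and (3.6),
$$\mathbb E\frac{\langle\bar u,b\rangle^2}{1+\theta\|b\|^2}\ge\frac{(\alpha a-\sqrt2\,\mathbb E|Z|)_+^2}{1+\theta t}\ge\alpha^2a^2(1-\theta t)-2\sqrt2\,\alpha a\,\mathbb E|Z|.$$

Now set
$$H=\bar u^\top(I+\theta bb^\top)^{-1}\bar u=\|\bar u\|^2-\frac{\theta\langle\bar u,b\rangle^2}{1+\theta\|b\|^2}.$$
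Using $\theta a\le1/4$ and then (4.3), we get
$$\mathbb EH\le\Big(1-\frac{2\theta}\pi\Big)a^2+2\mathbb EZ+\frac t{16}+\mathbb E|Z|\le\Big(1-\frac{2\theta}\pi\Big)a^2+\mathbb EY+2+\frac{49}{16}t .$$

Let $\hat H$ be the same expression as $H$, formed with $\hat u$ and $\hat b$. Differentiation shows that $b\mapsto(I+\theta bb^\top)^{-1}$ is $\sqrt\theta$-Lipschitz. Hence $|\hat H-H|\le2\theta^3(1+\|\bar u\|^2)$, and the mean of this bound is at most $\theta(1+t)$.

Since $Q_{i+1}\succeq e^{-\theta/2}Q'$ and $s_i^2/s_{i+1}^2=e^{\theta/10}$, we have $\|u_{i+1}\|^2\le e^{3\theta/5}\hat H$. Finally, $2/\pi>3/5$, $\theta\le1/4000$ and $\mathbb EY\le t$. Thus

$$\mathbb E\|u_{i+1}\|^2\le a^2+\mathbb EY+2.1+3.1\,t. \tag{4.4}$$

Add (4.2) and (4.4). The terms $\mathbb EY$ cancel, and the coefficient of $t\ge0$ is $4.1+\theta-\log100<0$. □

The next theorem makes no assumption of randomness in the data.

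**Theorem 4.3.** *Under Assumption 2.1, Algorithm 4.1 always has cost*
$$O\big((1+\gamma L)\,k^2\lambda^3(k+\lambda)\big).$$
*If $\nu^{-1}\sum_{i<\nu}\Psi(s_i)\le k$, then it returns an $\varepsilon$-solution with probability at least $1/2$.*

*Proof.* By the test (4.1), every metric used in a proximal step satisfies $\log\|Q_i\|\le\theta^{-1/2}=O(\sqrt{k\lambda})$. The sum of $r_i+1$ over these metrics is $O(\theta^{-2})=O(k^2\lambda^2)$. Also $\log(2(r_i+1)D/(s_i\theta^3))=O(\lambda)$. Lemma 4.1 now gives the cost bound.

Let $\tau$ be the first index with $V_\tau>1/(16\theta^2)$. The test (4.1) cannot stop the algorithm before this index. We have $V_0\le1$, $V_i\ge0$ and $\Psi\ge0$. Lemma 4.2 therefore yields
$$\mathbb EV_{\min(\tau,\nu)}\le1+\nu(k+3)\le5k\nu .$$
By Markov's inequality, $\Pr(\tau\le\nu)\le80\theta^2k\nu=2/5$.

Suppose that $\tau>\nu$, so that $\|u_\nu\|\le1/(4\theta)$. For the final metric, monotonicity gives $\|d(0)\|^2\le\langle d(0),u_\nu\rangle$, and hence $\|d(0)\|\le\|u_\nu\|$. By (3.5), $T(y_\nu(0))$ contains a vector of norm at most $s_\nu/(4\theta\gamma)$.

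The map $y\mapsto y-P_X(y-f(y)/L')$ is $3$-Lipschitz on $X$. Since $\gamma L'\ge1$, its norm at $y_\nu(0)$ is at most $s_\nu/(4\theta)$. Thus $\|\hat y-y^+\|\le s_\nu/(2\theta)$, and
$$\|v^+\|\le2L'\|\hat y-y^+\|\le4000k\lambda L'De^{-\lambda}\le\varepsilon .$$
The last inequality follows from $\lambda\le e^{\lambda/2}$ and the definition of $\lambda$. □

We can now prove the main result.

**Theorem 4.4.** *Let $X$ and $f_0$ satisfy Assumption 2.1. Let $\sigma,\beta,\varepsilon>0$, $\delta\in(0,1)$ and $0\le m\le n$. Consider*
$$f=f_0+\sigma g+c,$$
*where $g$ is standard Gaussian, and $c$ has at most $m$ nonzero entries and norm at most $\beta$. The vector $c$ may be chosen with knowledge of $g$, but not of the random numbers of the algorithm. Put*
$$\Theta=\log\frac e\delta+(m+1)\log\Big(e+\frac{LD+\sigma}\varepsilon\Big)+m\log\Big(en\Big(1+\frac\beta\sigma\Big)\Big).$$
*Make $\lceil\log_2(2/\delta)\rceil$ independent runs of Algorithm 4.1 with $\gamma=w/\sigma$ and $k=\lceil C_0\Theta\rceil$, where $C_0$ is a sufficiently large absolute constant. Then the total cost is*
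$$O\big((1+Lw/\sigma)\,\Theta^7\big),$$
*and with probability at least $1-\delta$ some run returns an $\varepsilon$-solution.*

*Proof.* By (2.1), $L'D\le LD+3\sigma$ and $\gamma\beta/D\le\sqrt n\,\beta/\sigma$. By Lemma 2.2(iv), $\log W(X/(\gamma\sigma))\le1$.

The scales $s_i$ do not depend on $g$ or $c$. Apply Theorem 3.2 with $s_*=De^{-\lambda}$ and failure probability $\delta/2$. Outside that failure event,
$$\frac1\nu\sum_{i<\nu}\Psi(s_i)\le m\lambda+O(\Theta)\le2m\log k+O(\Theta).$$
If $m\ge1$, then $m\le\Theta$ and $m\log m\le\Theta$. Since $x\log(k/x)$ increases for $x\le k/e$,
$$m\log k\le\Theta+\Theta\log(k/\Theta)\le\Theta\big(1+\log(C_0+1)\big).$$
In all cases, therefore, the average of $\Psi$ is $O(\Theta\log(C_0+1))$. This is at most $k$ when $C_0$ is large enough.

By Theorem 4.3, all runs then fail with conditional probability at most $\delta/2$. Each of $k$, $\lambda$ and the number of runs is $O(\Theta)$, which gives the cost. □

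Taking $m=0$ gives (1.2). Theorem 2.1 translates the result back to (1.1).

**Corollary 4.5.** *Let $M$ be nonsingular, let $NM^{-1}$ be positive semi-definite, and put $L=\|NM^{-1}\|$. Let $q=q_0+\sigma g+c$, with $\sigma,g,c$ as in Theorem 4.4. Fix $R>0$ and define $\Theta$ with $D=2R$. Applied to (2.2), the method uses*
$$O\Big(\Big(1+\frac{LR\,\mathbb E\|P_{\mathcal K}g\|}\sigma\Big)\Theta^7\Big)$$
*projections onto $\mathcal K$ and products with $NM^{-1}$. It returns a point $y$ with probability at least $1-\delta$. Whenever (1.1) has a solution with $\|F(x^*)\|\le R/2$, the vector $M^{-1}(y-p)$ solves (1.1) exactly for a constant term within distance $4\varepsilon$ of $q$.*

No Hoffman constant, strict complementarity or uniqueness of the solution is involved.

## 5. Examples

The following examples are analytic; we report no numerical experiments.

**Example 5.1.** This example shows why a bound on the error-bound constant cannot give Theorem 4.4. Let $\mathcal K=R^2_+$, $F(x)=x$ and
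$$G(x)=(x_2+q_1,\,-x_1+q_2),\qquad q=(0,1)+\sigma g,\qquad\sigma\le1/2 .$$
Suppose that $q_1=-a<0$ and $q_2\in[1/2,3/2]$. The unique solution is $(q_2,a)$. The projection residual $x-P_{\mathcal K}(x-G(x))$ has norm $a$ at the origin, so the global error-bound constant is at least $1/(2a)$.

Start the extragradient method at the origin with stepsize $\tau\le1$. Its iterates are $(i\tau a,0)$ as long as $i\tau a\le1/2$, and none of these is an $\varepsilon$-solution if $\varepsilon<a$.

For $\delta\le1/2$, the event that $a\in[\sigma\delta,2\sigma\delta]$ and $q_2\in[1/2,3/2]$ has probability at least $\delta/7$. On this event, and for $\varepsilon<\sigma\delta$, both the error-bound constant and the iteration count are at least $\lfloor1/(4\sigma\delta)\rfloor$. An adversary who changes only $q_1$ can set $a=2\varepsilon$ and force at least $\lfloor1/(4\varepsilon)\rfloor$ iterations.

The same block can be placed inside a monotone problem of any dimension. Theorem 4.4, with $m=0$ or $m=1$, still gives a cost that is polylogarithmic in $1/\varepsilon$ and $1/\delta$.

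**Example 5.2.** Consider the model of [1]: a matrix game with payoff $A=\bar A+\sigma Z$, where $Z$ is an $n\times n$ standard Gaussian matrix and $n\ge2$. Here $X$ is a product of two simplices, $f(x,y)=(Ay,-A^\top x)$, $D=2$ and $w=O(\sqrt{\log n})$.

Decompose $Z$ orthogonally as $Z_0+a\mathbf 1^\top+\mathbf 1b^\top$, with $a,b\perp\mathbf 1$. The three parts are independent, and $\sqrt n\,a$ and $\sqrt n\,b$ are standard Gaussian vectors in $\mathbf 1^\perp$. The normal cones of a simplex absorb multiples of $\mathbf 1$. Hence, given $Z_0$, the operator $T$ is distributed as a fixed operator plus $(\sigma/\sqrt n)g$. Since $\Psi$ depends on the problem only through $T$, the proof of Theorem 4.4 applies with noise level $\sigma/\sqrt n$ and $m=0$.

Put $L=\|\bar A\|+\sigma(2\sqrt n+\sqrt{2\log(1/\delta)})$. By Gaussian concentration, $\|A\|\le L$ with probability at least $1-\delta$. An $\varepsilon$-solution has duality gap at most $2\varepsilon$. The method therefore reaches this gap with probability at least $1-2\delta$, at cost
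$$O\Big(\Big(1+\frac{L\sqrt{n\log n}}\sigma\Big)\Big[\log\frac e\delta+\log\Big(e+\frac L\varepsilon\Big)\Big]^7\Big).$$
Unlike the guarantee in [1], this bound remains polynomial in $n$ when the failure probability is exponentially small in $n$.
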